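# The Price of Symmetry in Weighted ADMM for Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centrality measures have been proposed for choosing the groups and weights of hybrid ADMM. Such measures respect the symmetries of the network, and this paper determines what that restriction costs. Consider fixed algorithm parameters, smooth strongly convex local costs with condition number $\kappa\ge2$, and networks with at most $n$ nodes and diameter at most $\Delta$, where $2\le\Delta\le n$. Call a design anchored if no member of a group outweighs its center, which is automatic for edge weights. Among symmetric anchored designs, the best worst-case time constant is
$$\Theta\Big(\Delta\sqrt\kappa+\min\Big\{\frac{\Delta^2}{\log^2(\mathrm e+\Delta/\sqrt\kappa)},\ \sqrt{\kappa n\Delta}\Big\}\Big).$$
A discounted edge betweenness attains it. Ordinary betweenness has exactly the same order without the logarithm. When $n$ is unrestricted, the lower bound also holds without anchoring. Symmetry-breaking weights achieve $O(\Delta\sqrt\kappa)$. For fixed $\kappa$, the largest ratio between the best symmetric anchored design and the best design is $n^{1/3}$ up to logarithmic factors.

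## I. Introduction

In decentralized optimization, $n$ networked nodes minimize a sum of private costs by exchanging messages with their neighbors. The alternating direction method of multipliers (ADMM) is a standard solver, and its speed depends heavily on the topology.

Ma, Li and Giannakis [1] use topology in two ways. They form groups according to degree centrality, and they weight links by edge betweenness centrality. On two clusters joined by a path, their weights make the observed iteration count almost independent of the network size. They present this rule as a heuristic and leave the optimal weights open.

We ask how far a better centrality could improve on theirs. Every centrality gives equal scores to nodes or edges exchanged by an automorphism. We show that, for anchored designs, this property alone can cost a polynomial factor. The example adds a second path between the two clusters.

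### A. Related works

**ADMM.** Linear rates in terms of Laplacian spectra appear in [1]–[4]. Exact asymptotic rates for given costs are studied in [5], [6], and weight optimization in [7], [8]. On trees, penalties matched to subtree curvatures solve quadratic problems in finitely many steps [9], [10]. The lower bounds in [10] hold for all weights and come from propagation distance. The $\Omega(\Delta\sqrt\kappa)$ black-box bound of [11] is also linear in the diameter. Ours can be nearly quadratic in it.

**Symmetry.** For the fastest mixing Markov chain, symmetric weights are optimal by convexity [12]. Colla and Hendrickx [13] optimize the weights of gradient-based methods under the same restriction. They note that it could be suboptimal, but find no loss on small networks. We know of no earlier polynomial loss for ADMM.

**Techniques.** It is known that damping is ineffective at nodes where a network mode vanishes [14]. We must show that such modes remain slow for every admissible choice of weights. We borrow the path method for spectral gaps [15], Lyapunov functions with a cross term [16], Agmon's exponential weights [17], and a Schur-form estimate in the style of [18]. The rate bound of [1] is not used.

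### B. Contributions

All results assume fixed parameters and $\kappa\ge2$.

1. We prove a lower bound for all symmetric anchored designs. It extends to all symmetric designs when the network is sufficiently large relative to $\Delta$ and $\kappa$ (Theorem 2).
2. We match it by discounting betweenness, and find the exact worst-case order of ordinary betweenness edge weights (Theorem 1 and Corollary 1).
3. For fixed $\kappa$, we show that restricting to symmetric anchored designs costs $n^{1/3}$ in the worst case, up to logarithms (Corollary 2). Invariant quasiconvex rate bounds for edge weights lose at least as much (Corollary 3).

### C. Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $\|x\|_M^2=x^*Mx$, $P=I-\mathbf 1\mathbf 1^{\mathsf T}/n$, $\log_+=\max\{\log,0\}$, and
$$\Lambda_t=\log(\mathrm e+t/\sqrt\kappa).$$
Matrices indexed by nodes act blockwise on vector variables.

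## II. Problem formulation

### A. Problem statement

The nodes of a connected graph $G$, with $n\ge2$, seek the minimizer $x^\star$ of $\sum_i f_i$. Each $f_i:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex and $\beta$-smooth, where $\kappa=\beta/\alpha\ge2$. For stacked local variables, put $f(x)=\sum_if_i(x_i)$.

### B. Hybrid communication graph

A *group* $g$ is a set of nodes containing a *center* adjacent to all its other members. A *design* consists of finitely many groups forming a connected hypergraph on all nodes, weights $w_{ig}>0$ for $i\in g$, and a relaxation parameter $\theta\in(0,2]$. The penalty parameter is absorbed into the weights. This range of $\theta$ contains the one in [1].

Let $C=(w_{ig})$, with zeros for $i\notin g$, and define
$$d_i=\sum_gw_{ig},\qquad w_g=\sum_iw_{ig},\qquad D=\operatorname{diag}(d_i),\qquad D_e=\operatorname{diag}(w_g),$$
$$W=CD_e^{-1}C^{\mathsf T},\qquad L=D-W.$$
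The matrix $W$ is positive semidefinite and entrywise nonnegative, with row sums $d_i$. It couples only nodes at distance at most two. Moreover,
$$\|x\|_L^2=\sum_{i<j}W_{ij}(x_i-x_j)^2,\qquad \ker L=\operatorname{span}\{\mathbf 1\}.$$

**Definition 1.** A design is

- *symmetric* if $W$ is invariant under every automorphism of $G$;
- *anchored* if each group has a center whose weight is maximal in that group;
- an *edge design* if each group is an edge $e$, with the same weight $w_e$ at both ends.

Edge designs and unweighted hybrid designs are anchored. So is the rule of [1], which gives the center weight one and the other members their normalized betweenness. Every deterministic rule that ignores node labels is symmetric. Rules that break ties by label need not be.

**Example 1.** The graph $G_{p,\ell}$ has two hubs joined by two internally disjoint paths of length $\ell$, called *bridges*. Each hub also has $p$ leaves, with which it forms a *cluster*. The graph has $2p+2\ell$ nodes and diameter $\ell+2$.

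## III. Hybrid ADMM over weighted graphs

In Douglas–Rachford form, the algorithm starts from $u^0=0$ and repeats
$$\begin{aligned}
x_i^k&=\operatorname*{argmin}_x\ f_i(x)+\tfrac12\textstyle\sum_gw_{ig}\|x-u_{ig}^k\|^2,\\
v_g^k&=w_g^{-1}\textstyle\sum_iw_{ig}(2x_i^k-u_{ig}^k),\\
u_{ig}^{k+1}&=u_{ig}^k+2\theta(v_g^k-x_i^k).
\end{aligned}\tag{1}$$

For $\theta=1/2$, the weighted group averages of $u^{k+1}$ equal those of $x^k$. Hence $Cv^k=W(2x^k-x^{k-1})$, with $x^{-1}=0$. Summing the last line of (1) over $g$ with weights $w_{ig}$, and setting $y^k=L\sum_{j\le k}x^j$, recovers the iteration of [1]:
$$\nabla f(x^{k+1})+Dx^{k+1}=Wx^k-y^k,\qquad y^{k+1}=y^k+Lx^{k+1}.\tag{2}$$

Let $\rho$ be the supremum of $\limsup_k\max_i\|x_i^k-x^\star\|^{1/k}$ over all dimensions and admissible costs. The *time constant* of the design is
$$T=1/(1-\rho),$$
with $T=\infty$ if $\rho\ge1$. Write $T_{\rm opt}(G)$, $T_{\rm sym}(G)$ and $T_{\rm sa}(G)$ for its infima over all designs, symmetric designs, and symmetric anchored designs.

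**Proposition 1.** Suppose $T\le\tau<\infty$. Let $H$ be diagonal with entries in $[\alpha,\beta]$, and put
$$Q_H(a)=a(1+a)H+(1+a)^2L+a^2W,\qquad a=\frac{z-1}{2\theta}.$$
Every root $z\notin\{1,1-2\theta\}$ of $\det Q_H$ has $|z|\le\rho$. Every nonzero root of $\det(\nu^2L-\nu H+W)$ satisfies
$$\operatorname{Re}\nu>0,\qquad |1+\nu|^2\le\tau(1+8\operatorname{Re}\nu).\tag{3}$$

*Proof.* Take $f_i(x)=H_{ii}x^2/2-b_ix$, and let $\hat x=\sum_kx^kz^{-k}$. Transforming (1) gives
$$a\hat u_{ig}=\hat v_g-\hat x_i,\qquad(1+a)D_e\hat v=(1+2a)C^{\mathsf T}\hat x,$$
$$(H+D)\hat x-\frac{C\hat v-D\hat x}{a}=\frac{z}{z-1}\,b.$$
Therefore $Q_H(a)\hat x=z(1+a)b/(2\theta)$. This identity continues analytically to $|z|>\rho$, $z\ne1$. Since $b$ is arbitrary, $Q_H(a)$ is onto there unless $a=-1$.

A nonzero root $\nu$ with null vector $x$ solves $\nu^2\|x\|_L^2-\nu\|x\|_H^2+\|x\|_W^2=0$, so $\operatorname{Re}\nu>0$. It corresponds to $z=1-2\theta/(1+\nu)$. Thus
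$$\frac1\tau\le1-|z|^2=\frac{4\theta(1-\theta)+4\theta\operatorname{Re}\nu}{|1+\nu|^2}\le\frac{1+8\operatorname{Re}\nu}{|1+\nu|^2}.\qquad\blacksquare$$

## IV. Convergence analysis

### A. Linear convergence rate with betweenness weights

For each ordered pair $s\ne t$, choose a shortest path from $s$ to $t$ uniformly at random. Call its edges $e_0,e_1,\dots$ in order. For $\gamma>0$ and $q\in(0,1]$, the *discounted betweenness* edge design has weights
$$w_e=\frac\gamma n\sum_{s\ne t}\mathbb E\sum_jq^j\,\mathbb 1\{e_j=e\}.\tag{4}$$
It is symmetric and anchored. The choice $q=1$ gives the edge betweenness used in [1].

**Theorem 1.** Let $G$ have $n$ nodes and diameter at most $\Delta$, where $\Delta\ge2$. With $\theta=1/2$ and a suitable $\gamma$, the design (4) satisfies

(a) $T\lesssim\Delta\sqrt\kappa+\min\{\Delta^2,\sqrt{\kappa n\Delta}\}$ for $q=1$;

(b) $T\lesssim\Delta\sqrt\kappa+\Delta^2/\Lambda_\Delta^2$ for $q=\exp(-\Lambda_\Delta/\Delta)$.

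*Proof.* See Appendix A. ∎

At fixed diameter and condition number, these time constants stay bounded as $n$ grows, in agreement with the experiments of [1]. For comparison we use subtree weights, which were introduced for quadratic costs in [9]; see also [10].

**Proposition 2.** Let $G$ have diameter at most $\Delta$. Give each edge of a breadth-first spanning tree the weight $\sqrt{\alpha\beta}$ times the number of nodes below it. With $\theta=1/2$, this design has $T\le16\Delta\sqrt\kappa$.

*Proof.* See Appendix B. ∎

### B. Tightness of the bound

The obstruction on $G_{p,\ell}$ has a simple informal description. The bridges must be heavy enough to bring the clusters into agreement. In a symmetric design, an error with opposite signs on the two bridges never reaches the clusters. The curvature of the few bridge nodes then does little to damp it.

**Theorem 2.** Let $\ell\ge8$ and $p\ge5000\ell$. The following hold on $G_{p,\ell}$.

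(a) Every symmetric anchored design has
$$T\gtrsim\ell\sqrt\kappa+\min\{\ell^2/\Lambda_\ell^2,\ \sqrt{\kappa p\ell}\}.$$

(b) The design (4) with $q=1$, any $\gamma$ and any $\theta\in(0,2]$ has
$$T\gtrsim\ell\sqrt\kappa+\min\{\ell^2,\ \sqrt{\kappa p\ell}\}.$$

(c) There is a $p_0(\ell,\kappa)$ such that, for $p\ge p_0$, every symmetric design has
$$T\gtrsim\ell\sqrt\kappa+\ell^2/\Lambda_\ell^2.$$

*Proof.* See Appendix C. Only scalar quadratic costs are used. ∎

**Corollary 1.** Let $2\le\Delta\le n$. Over graphs with at most $n$ nodes and diameter at most $\Delta$,
$$\sup_GT_{\rm sa}(G)\asymp\Delta\sqrt\kappa+\min\{\Delta^2/\Lambda_\Delta^2,\ \sqrt{\kappa n\Delta}\}.$$
For ordinary betweenness edge weights with optimal $\gamma$ and $\theta$, the same formula holds with $\Lambda_\Delta$ replaced by one. Over graphs of any size with diameter at most $\Delta$,
$$\sup_GT_{\rm sym}(G)\asymp\Delta\sqrt\kappa+\Delta^2/\Lambda_\Delta^2.$$

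**Corollary 2.** Fix $\kappa\ge2$. There are $c_\kappa,C_\kappa>0$ such that, for large $n$ and over graphs with at most $n$ nodes,
$$c_\kappa\Big(\frac n{\log^2n}\Big)^{1/3}\le\sup_G\frac{T_{\rm sa}(G)}{T_{\rm opt}(G)}\le C_\kappa(n\log n)^{1/3}.$$
The lower bound remains true if the denominator allows only edge designs with $\theta=1/2$.

*Proof of Corollaries 1 and 2.* See Appendix D. ∎

**Corollary 3.** Fix $G$ and $\theta$. Let $\Phi(w)$ bound from above the time constant of the edge design with weights $w\ge0$. Here zero weights denote unused edges, and disconnected supports have $T=\infty$. If $\Phi$ is quasiconvex and invariant under automorphisms, then $\inf_w\Phi(w)\ge T_{\rm sa}(G)$.

*Proof.* If $\bar w$ is the average of $w$ over all automorphisms, then $\Phi(w)\ge\Phi(\bar w)\ge T_{\rm sa}(G)$. ∎

## V. Conclusions and discussion

In the worst case over graphs of given size and diameter, symmetric anchored designs improve on betweenness by at most a squared logarithm, and discounting achieves that improvement. Breaking symmetry can gain a polynomial factor, which no invariant quasiconvex bound on edge weights can certify.

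The threshold $p_0$ in Theorem 2(c) comes from compactness. We therefore do not claim the $n^{1/3}$ loss for unanchored groups. That case, time-varying weights, and the logarithmic gap in Corollary 2 are not settled here.

## Appendix A. Proof of Theorem 1

**Lemma 1.** Let $\theta=1/2$ and $\tau\ge1$. If $D\preceq\tau(L+\alpha I)$ and $L\succeq(\beta/\tau)P$, then $T\le18\tau$.

*Proof.* Let $x$ and $y\perp\mathbf 1$ be the errors relative to the fixed point of (2). Mark the next iterate by $+$, and let $\zeta$ be its gradient error. Then
$$W(x^+-x)=-\zeta-y^+,\qquad y^+-y=Lx^+,$$
and $\langle\zeta,x^+\rangle\ge\max\{\alpha\|x^+\|^2,\|\zeta\|^2/\beta\}$. For $E=\|x\|_W^2+\|y\|_{L^\dagger}^2$, expansion gives
$$\delta:=E-E^+=2\langle\zeta,x^+\rangle+\|x^+-x\|_W^2+\|x^+\|_L^2.$$
Since $W\preceq D$, the hypotheses imply
$$\|x^+\|_W^2\le\tau\delta,\quad\|Px^+\|_W^2\le\tau\delta,\quad\|x\|_W^2\le2\tau\delta,\quad\|\zeta\|_{L^\dagger}^2\le\tau\delta/2.$$

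Put $\Xi=\langle Wx,L^\dagger y\rangle$. We have $\|L^\dagger y\|_W^2\le2\tau^2\|y\|_{L^\dagger}^2$, so $|\Xi|\le\tau E$. Also,
$$\Xi^+-\Xi=-\langle\zeta+y^+,L^\dagger y^+\rangle+\langle Wx,Px^+\rangle\le-\tfrac12\|y^+\|_{L^\dagger}^2+2\tau\delta.$$
Thus $\Psi=3\tau E+\Xi$ lies in $[2\tau E,4\tau E]$ and satisfies
$$\Psi^+-\Psi\le-E^+/2\le-\Psi^+/(8\tau).$$
As $2\alpha\|x^+\|^2\le E$, we get $\rho^2\le8\tau/(8\tau+1)$, and hence $T\le18\tau$. ∎

Let $S=\sum_{0\le j<\Delta}q^{j/2}$. Along a shortest path with values $x_0,x_1,\dots$, put $\delta_j=x_{j+1}-x_j$. Both $q^{j/2}|x_j|$ and $q^{j/2}|x_{j+1}|$ are at most
$$q^{j/2}|x_0|+\sum_{i\le j}q^{(j-i)/2}\,q^{i/2}|\delta_i|.$$
Young's convolution inequality and Cauchy–Schwarz give, respectively,
$$\sum_jq^j(x_j^2+x_{j+1}^2)\le4Sx_0^2+4S^2\sum_jq^j\delta_j^2,\qquad\Big(\sum_j\delta_j\Big)^2\le Sq^{-\Delta}\sum_jq^j\delta_j^2.$$
For an edge design, $\|x\|_L^2=\frac12\sum_{e=ij}w_e(x_i-x_j)^2$. Averaging over paths and summing over ordered pairs therefore yields
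$$D\preceq4S\gamma I+8S^2L,\qquad L\succeq(\gamma q^\Delta/S)P.$$
Lemma 1 applies with
$$\gamma=\beta Sq^{-\Delta}/\tau,\qquad\tau=\max\{8S^2,\ 2S\sqrt\kappa\,q^{-\Delta/2}\}.$$

If $q=1$, then $S=\Delta$. In this case also $d_i\le2\gamma n$, so the same formula for $\gamma$ works with $\tau=\sqrt{2\kappa n\Delta}$. This proves (a).

For (b), write $\Lambda=\Lambda_\Delta\in[1,\Delta]$. Then $S\le1+2\Delta/\Lambda\le3\Delta/\Lambda$. By the AM–GM inequality,
$$2S\sqrt\kappa\,q^{-\Delta/2}\le3\Delta\sqrt\kappa\Big(1+\frac{\mathrm e+\Delta/\sqrt\kappa}{\Lambda^2}\Big)\le12\Delta\sqrt\kappa+\frac{3\Delta^2}{\Lambda^2}.\qquad\blacksquare$$

## Appendix B. Proof of Proposition 2

First take $\theta=1$. On each edge $e$, the outgoing value $o_{ie}=2x_i-u_{ie}$ becomes the next value of $u$ at the other end. A fixed point is $u_{ie}=x^\star+J_{ie}/w_e$, where $J$ is the tree flow with divergence $\nabla f_i(x^\star)$. Measure all variables from this fixed point, and let $\zeta_i=\sum_ew_e(u_{ie}-x_i)$ be the gradient error. The energy $E=\sum_{i,e}w_e\|u_{ie}\|^2$ satisfies
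$$E-E^+=4\sum_i\langle\zeta_i,x_i\rangle\ge0.$$

At node $i$, consider
$$w_e(\|u_{ie}\|^2+\|o_{ie}\|^2)=2w_e(\|x_i\|^2+\|u_{ie}-x_i\|^2).$$
Let $F_i$ be this quantity on the parent edge, with $F_i=0$ at the root, and let $F_i'$ be its sum over the child edges. The parent weight exceeds the total child weight by $\gamma=\sqrt{\alpha\beta}$. Cauchy–Schwarz therefore gives
$$F_i-F_i'\le2\gamma\|x_i\|^2+2\|\zeta_i\|^2/\gamma\le4\sqrt\kappa\,\langle\zeta_i,x_i\rangle.$$

For an edge between depths $j-1$ and $j$, set $\phi_{ie}=j$ at the parent and $\phi_{ie}=-j$ at the child. Let $\Xi=\sum_{i,e}\phi_{ie}w_e\|u_{ie}\|^2$. A node of depth $j$ contributes
$$jF_i-(j+1)F_i'=(j+\tfrac12)(F_i-F_i')-\tfrac12(F_i+F_i')$$
to $\Xi^+-\Xi$. Summing gives $\Xi^+-\Xi\le2\Delta\sqrt\kappa\,(E-E^+)-E^+$.

The positive definite quadratic form $\Psi=2\Delta\sqrt\kappa\,E+\Xi$ thus satisfies $\Psi^+-\Psi\le-\Psi^+/(3\Delta\sqrt\kappa)$. So one step shrinks the norm $\sqrt\Psi$ by a factor of at most $1-1/(8\Delta\sqrt\kappa)$. The step with $\theta=1/2$ averages this map with the identity, and has factor at most $1-1/(16\Delta\sqrt\kappa)$. Finally, $x$ is a Lipschitz function of $u$. ∎

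## Appendix C. Proof of Theorem 2

Fix a symmetric design with $T\le\tau<\infty$. Give the clusters *positions* $0$ and $\ell$, and the interior bridge nodes positions $1,\dots,\ell-1$. Nodes coupled by $W$ differ in position by at most two. The *reflection* sends position $j$ to $\ell-j$. The *swap* exchanges the bridges and fixes the clusters.

### 1. The ground state

For real $\nu\ge8\tau$, put $\nu'=\nu-1/\nu$ and
$$Y=\nu L+W/\nu=\nu'L+D/\nu.$$
Real numbers satisfying (3) are smaller than $8\tau$. Taking $H=hI$ shows that $Y$ has no eigenvalue $h\in[\alpha,\beta]$. As $\nu\to\infty$, its two smallest eigenvalues tend to $0$ and $\infty$. By continuity,
$$\lambda_1<\alpha,\qquad\lambda_2>\beta\qquad\text{for all }\nu\ge8\tau.\tag{5}$$
This conclusion holds on any graph.

By Perron–Frobenius, $\lambda_1$ has a unique positive unit eigenvector $\psi$, which is invariant under automorphisms. Let $\psi_*$ be its value on the leaves, and let $\omega=2p\psi_*^2$. Define
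$$\pi_i=\psi_i^2,\qquad\Gamma(\phi)=\sum_{i<j}W_{ij}\psi_i\psi_j(\phi_i-\phi_j)^2.$$
With products taken entrywise, expansion and the spectral theorem give
$$\|\psi\phi\|_Y^2-\lambda_1\|\psi\phi\|^2=\nu'\Gamma(\phi)\ge(\beta-\alpha)\operatorname{Var}_\pi\phi.\tag{6}$$

**Lemma 2.** We have $\omega>8/9$. Moreover, $\omega\to1$ as $p/\ell\to\infty$, uniformly over symmetric designs and $\nu\ge8\tau$.

*Proof.* Since $ab(\log a-\log b)^2\le(a-b)^2$ for $a,b>0$, we have
$$\nu'\Gamma(\log\psi)\le\nu'\|\psi\|_L^2<\alpha\le\beta-\alpha.$$
Hence $\operatorname{Var}_\pi\log\pi\le4$ by (6). On the leaves, $\log\pi=\log(\omega/(2p))$. On the other $2\ell$ nodes, its conditional mean is at least $\log((1-\omega)/(2\ell))$, by Jensen's inequality. The variance between these two classes gives
$$\omega(1-\omega)\log_+^2\frac{(1-\omega)p}{\omega\ell}\le4.\tag{7}$$
At $\omega=8/9$, the left side is at least $\frac8{81}\log^2625>4$, so this value is excluded. But $\omega$ is continuous in $\nu$ and tends to $p/(p+\ell)>8/9$ as $\nu\to\infty$. This proves the first claim, and (7) then gives the second. ∎

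From now on, $Y$ and $\psi$ are taken at $\nu_0=8\tau$. Every reflection-odd vector $\chi$ is orthogonal to $\psi$. Using (5), $\kappa\ge2$ and Lemma 2,
$$\|\chi\|_Y\ge\sqrt\beta\,\|\chi\|,\qquad\|\psi\|_Y\le\tfrac34\sqrt{\beta\omega},\qquad\|\psi\|_D^2\le\nu_0\alpha.\tag{8}$$

### 2. Conductances of an anchored design

In this step and Step 4, the design is anchored and $\tau=T$. Let $2c_j$ be the sum of $W_{ik}$ over nodes $i$ at position $j$ and $k$ at position $j+1$. Define
$$\mathcal E(x)=\sum_{j=0}^{\ell-1}c_j(x_{j+1}-x_j)^2.$$
Lift $x=(x_0,\dots,x_\ell)$ to the graph by position. If $x_0=x_\ell=0$, we may also negate the values on one bridge. Either lift $\tilde x$ satisfies
$$2\mathcal E(x)\le\|\tilde x\|_L^2\le10\mathcal E(x).\tag{9}$$

Indeed, pairs at consecutive positions contribute $2\mathcal E(x)$. Every other contributing pair $i,k$ is at distance two on the cycle formed by the bridges. A group containing both must be centered at their unique common neighbor $j$. Anchoring gives $W_{ik}\le\min\{W_{ij},W_{jk}\}$. The term of $i,k$ is thus at most twice the sum of the terms of $i,j$ and $j,k$. Each cycle edge is charged twice, which proves (9).

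Connectivity and (9) imply $c_j>0$. A bridge node at position $j$ has $d_j\ge c_{j-1}+c_j$. We claim that
$$R:=\sum_{j=0}^{\ell-1}\frac1{c_j}\lesssim\frac T{p\beta},\qquad V:=\sum_{j=1}^{\ell-2}c_j\lesssim p\alpha T.\tag{10}$$

*Bound on $R$.* Let $\phi$ decrease from $1$ to $-1$ by steps $2/(Rc_j)$, lifted by position. It is reflection-odd, and $\|\phi\|_L^2\le40/R$ by (9). The vector $\chi=\phi\min\{\psi,\psi_*\}$ satisfies
$$\|\chi\|^2\ge\omega,\qquad|\chi|\le\psi,\qquad|\chi_i-\chi_k|\le|\psi_i-\psi_k|+\psi_*|\phi_i-\phi_k|.$$
Minkowski's inequality and (8) give
$$\sqrt{\beta\omega}\le\|\chi\|_Y\le\tfrac34\sqrt{\beta\omega}+\psi_*\sqrt{40\nu_0/R}.$$
Hence $R\le320\nu_0/(p\beta)$.

*Bound on $V$.* Fix $1\le j\le(\ell-1)/2$, and let $t=\max\{\psi_j,\psi_{j+1}\}$, indexing by position. The vector $(\psi-t)_+$ vanishes at positions $j,j+1$ and their mirror images. Its left, middle and right parts are therefore mutually $Y$-orthogonal. Let $\chi$ be the left part minus the right part. Truncation does not increase either $\|\cdot\|_L$ or $\|\cdot\|_D$, so (8) gives
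$$\sqrt{\beta\omega}\,(1-t/\psi_*)\le\|\chi\|_Y\le\|\psi\|_Y\le\tfrac34\sqrt{\beta\omega}.$$
Thus $t\ge\psi_*/4$. By reflection, this holds for all $1\le j\le\ell-2$. Consequently
$$\nu_0\alpha\ge\|\psi\|_D^2\ge2\sum_{j=1}^{\ell-2}c_j(\psi_j^2+\psi_{j+1}^2)\ge\frac{V\psi_*^2}8\ge\frac V{18p}.$$
This proves (10). Since $(\ell-2)^2\le VR\lesssim T^2/\kappa$, we also obtain
$$T\gtrsim\ell\sqrt\kappa.\tag{11}$$

### 3. Roots under weak damping

The next lemma concerns arbitrary real symmetric matrices, which need not commute.

**Lemma 3.** Let $L\succ0$, $W,H\succeq0$ and $m>0$. Suppose that
$$\eta:=m\operatorname{tr}\big[H(W+m^2L)^{-1}\big]\le1/17,$$
and that $\|x\|_W\ge4m\|x\|_L$ on a subspace of dimension $k\ge1$. Then $\det(\nu^2L-\nu H+W)$ has a root with
$$|\nu|\ge m,\qquad\operatorname{Re}(1/\nu)\le\frac{17\eta}{mk}.$$

*Proof.* Replacing $(L,H,\nu)$ by $(m^2L,mH,\nu/m)$, assume $m=1$. Put
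$$M=\begin{pmatrix}L^{-1/2}HL^{-1/2}&-L^{-1/2}W^{1/2}\\W^{1/2}L^{-1/2}&0\end{pmatrix}.$$
Every nonzero eigenvalue of $M$ is a root. For $v=(v_1,v_2)$, let $Xv=L^{-1/2}v_1$.

Consider two complex invariant subspaces of $M$. On the generalized eigenspace for $|\nu|<1$, take $A=M$ and $Z=X$. On that for $|\nu|\ge1$, take $A=M^{-1}$ and $Z=XA$. In both cases the eigenvalues of $A$ lie in the closed unit disc, and
$$\operatorname{Re}v^*Av=\|Zv\|_H^2,\qquad\|Zv\|_{L+W}^2\le\|v\|^2+\|Av\|^2.\tag{12}$$

We show that $\|A\|<4$ and $\operatorname{Re}\operatorname{tr}A\le17\eta$, by induction along the invariant subspaces of a Schur basis. Adding one dimension raises $\operatorname{Re}\operatorname{tr}A$ by at most one, so the new value is at most two. The Hermitian part of $A$ is positive semidefinite by (12), so its Frobenius norm is at most two. The strictly upper triangular part of $A$ then has Frobenius norm at most $2\sqrt2$. Hence $\|A\|\le1+2\sqrt2<4$.

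Now (12) gives $Z^*(L+W)Z\preceq17I$, or equivalently $ZZ^*\preceq17(L+W)^{-1}$. Thus $\operatorname{Re}\operatorname{tr}A=\operatorname{tr}(HZZ^*)\le17\eta$, which completes the induction.

By hypothesis, $\|Mv\|\ge4\|v\|$ on a $k$-dimensional space of vectors $v=(L^{1/2}x,0)$. This space meets the first invariant subspace only at zero. So at least $k$ eigenvalues have $|\nu|\ge1$. Their values of $\operatorname{Re}(1/\nu)$ sum to at most $17\eta$, and the smallest has the required bound. ∎

### 4. Proof of (a) and (b)

We establish
$$\ell\lesssim\sqrt T\log(\mathrm e+VR/\ell^2)+\alpha RT.\tag{13}$$
If $272\alpha R>1$, this follows from (11). Assume therefore that $272\alpha R\le1$.

In this step, restrict $L,W,D$ to the invariant space of swap-odd vectors. Identify it isometrically with sequences satisfying $x_0=x_\ell=0$. By (9), the quadratic forms satisfy $\mathcal E\le L\le5\mathcal E$.

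A *block* is a set of $b$ consecutive indices in $\{0,\dots,\ell-1\}$. Its sums $r=\sum1/c_j$ and $v=\sum c_j$ satisfy $rv\ge b^2$.

*The damping is weak.* We claim that for $m\ge2$,
$$m\operatorname{tr}(W+m^2L)^{-1}\le16R.\tag{14}$$
Note that $W+m^2L\ge D+m^2\mathcal E/2$. Also, the $j$th diagonal entry of $(W+m^2L)^{-1}$ is the maximum of $x_j^2/\|x\|_{W+m^2L}^2$.

If $m>\ell$, then (14) follows from $x_j^2\le R\,\mathcal E(x)$. Otherwise, partition the indices into blocks with $m/2\le b\le2m$. Within a block, $x_j^2\le2x_i^2+2r\mathcal E(x)$. Averaging over $i$ with weights $c_i$ gives
$$x_j^2\le2r\big(\|x\|_D^2/b^2+\mathcal E(x)\big)\le\frac{8r}{m^2}\|x\|_{W+m^2L}^2.$$
Each block thus contributes at most $16r/m$ to the trace, which proves (14).

*A fast design has few slow modes.* Let $s_1^2\ge s_2^2\ge\cdots$ be the generalized eigenvalues of $D$ relative to $\mathcal E$, and put $m_0=20\sqrt T$. Suppose $s_k\ge m_0$, and let $m=s_k/10$. On the span of the first $k$ eigenvectors, $D\ge20m^2L$, so $W\ge16m^2L$.

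By (14), Lemma 3 applies with $H=\alpha I$ and $\eta\le16\alpha R$. Dividing (3) by $|\nu|^2$ at the resulting root gives
$$1\le\frac14+\frac{8T\cdot272\,\alpha R}{mk}.$$
Thus $ks_k\le B$, where $B$ is an absolute constant times $\alpha RT$. Since $\sum_{k\le y}\log(y/k)\le y$,
$$\sum_k\log_+(s_k/m_0)\le B/m_0.\tag{15}$$

*A long bridge has many slow modes.* Let $b=\lceil\mathrm em_0\rceil\asymp\sqrt T$. If $\ell<10b$, then (13) is immediate. Otherwise choose consecutive blocks $I_0,\dots,I_{J+1}$ of length $b$ inside $\{1,\dots,\ell-2\}$, with $J$ even and maximal. Then $J\ge\ell/(2b)$. Write $r_k,v_k$ for the sums of $I_k$, viewing index $j$ as the edge from position $j$ to $j+1$.

Consider sequences that equal constants $\xi_k$ on the blocks $k=1,3,\dots,J-1$. Let them vanish outside $I_0\cup\dots\cup I_J$ and at its two ends, and interpolate with minimal energy on the even blocks. On this space of dimension $J/2$,
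$$\|x\|_D^2\ge\sum_{k\text{ odd}}v_k\xi_k^2,\qquad\mathcal E(x)=\sum_{k\text{ even}}\frac{(\xi_{k+1}-\xi_{k-1})^2}{r_k},$$
where $\xi_{-1}=\xi_{J+1}=0$. The second form has determinant $(\sum r_k)/\prod r_k\le R/\prod r_k$, with $k$ ranging over $0,2,\dots,J$. Eigenvalue interlacing gives
$$\prod_{k\le J/2}s_k^2\ge R^{-1}(v_1v_3\cdots v_{J-1})(r_0r_2\cdots r_J).$$

Shift this construction by one block and multiply the two inequalities. Since $r_kv_k\ge b^2$ and $r_0,r_{J+1}\ge b^2/V$,
$$\prod_{k\le J/2}s_k^4\ge b^{2J}\Big(\frac{b^2}{VR}\Big)^2.$$
Take logarithms, and use $b\ge\mathrm em_0$ and (15):
$$\frac\ell{2b}\le J\le\log\frac{VR}{\ell^2}+2\log\frac\ell b+\frac{2B}{m_0}.$$
The inequality $2\log y\le y/4+3$ now proves (13).

*Conclusion.* By (10) and (13), either $T\gtrsim\sqrt{\kappa p\ell}$, or
$$\ell\lesssim\sqrt T\log\big(\mathrm e+T^2/(\kappa\ell^2)\big).$$
In the second case, either $T>\ell^2$ or the logarithm is at most $2\Lambda_\ell$. Both give $T\gtrsim\ell^2/\Lambda_\ell^2$. Together with (11), this proves (a).

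For ordinary betweenness, every cycle edge has weight between $\gamma p^2/n$ and $\gamma n\le9\gamma p^2/n$. The lower bound counts pairs of leaves in opposite clusters. Hence $VR\le9\ell^2$, and the logarithm in (13) is bounded. This proves (b). ∎

### 5. Proof of (c)

Scaling the costs and weights together, take $\alpha=1$. Fix $\ell,\kappa$ and $\tau\ge1$. Suppose that symmetric designs with $T\le\tau$ exist along a sequence $p\to\infty$. It suffices to show that $\tau\gtrsim\ell\sqrt\kappa+\ell^2/\Lambda_\ell^2$.

*A uniform inequality.* We claim that some $K$, independent of $p$, satisfies
$$D\preceq2\tau L+KI\quad\text{on swap-odd vectors.}\tag{16}$$
Work on this space of dimension $\ell-1$, where $L\succ0$. Put $\tilde L=D^{-1/2}LD^{-1/2}$ and $A=D^{-1}$. If (16) fails, there are designs and unit vectors $\xi$ with
$$2\tau\|\xi\|_{\tilde L}^2+K\|\xi\|_A^2<1,\qquad K\to\infty.$$
Pass to a subsequence on which $\xi$ and $\tilde L$ converge, and each $A_{ii}$ converges in $[0,\infty]$. Let $S=\{i:A_{ii}\to0\}$. The limit of $\xi$ is supported on $S$. For $i\in S$ and $j\notin S$, the bound $|W_{ij}|\le d_j$ gives $|\tilde L_{ij}|\le\sqrt{d_j/d_i}\to0$. So the limit of $\tilde L$ has a decoupled block on $S$, with an eigenvalue $\lambda\in[0,1/(2\tau)]$.

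The polynomials
$$\det\big[(I+A)^{-1}\big(\tilde L-\mu A+\mu^2(I-\tilde L)\big)\big]$$
converge coefficientwise. Their limit equals one at $\mu=-1$ and vanishes at $\mu_0=\mathrm i\sqrt{\lambda/(1-\lambda)}$. By Hurwitz's theorem, they have roots $\mu\to\mu_0$. These roots are nonzero because $L\succ0$. Applying (3) to $1/\mu$ gives
$$|1+\mu|^2\le\tau(|\mu|^2+8\operatorname{Re}\mu).$$
In the limit this says $1\le\tau\lambda\le1/2$, a contradiction. This proves (16).

*Decay along the bridges.* Return to the whole graph. Let $r_i$ be the distance from $i$ to the nearer cluster, and set
$$\epsilon=\frac1{8\sqrt\tau},\qquad\Sigma=\sum_id_i\psi_i^2\mathrm e^{2\epsilon r_i}.$$
Let $\phi_i=\pm(\mathrm e^{\epsilon r_i}-1)$, with opposite signs on the two bridges. Coupled nodes satisfy $|\phi_i-\phi_j|\le3\epsilon\,\mathrm e^{\epsilon\min\{r_i,r_j\}}$. Using $2\psi_i\psi_j\le\psi_i^2+\psi_j^2$, we get $\Gamma(\phi)\le\frac92\epsilon^2\Sigma$.

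The vector $x=\psi\phi$ is swap-odd, and $\|x\|^2\le\mathrm e^{\epsilon\ell}(1-\omega)\to0$ by Lemma 2. Identity (6) gives $\|x\|_L^2\le\Gamma(\phi)+o(1)$. By (8) and (16),
$$\Sigma\le2\|\psi\|_D^2+2\|x\|_D^2\le2\nu_0+\tfrac9{32}\Sigma+o(1).$$
Hence $\Sigma\le3\nu_0$ for large $p$.

Finally, let $\chi$ equal $2-4j/\ell$, clipped to $[-1,1]$, at position $j$. It is reflection-odd, so $\operatorname{Var}_\pi\chi\ge\omega>8/9$. Its values on coupled nodes differ by at most $8/\ell$, and differ only if both nodes have $r_i\ge\ell/4-2$. By (6),
$$\tfrac49\kappa\le\nu_0\Gamma(\chi)\le32\,\nu_0\,\ell^{-2}\,\mathrm e^{4\epsilon-\epsilon\ell/2}\,\Sigma.$$
Therefore
$$\tau^2\gtrsim\kappa\ell^2\exp\big(\ell/(16\sqrt\tau)\big).$$
This gives $\tau\gtrsim\ell\sqrt\kappa$. If $\tau\le\ell^2$, taking logarithms also gives $\ell/\sqrt\tau\lesssim\Lambda_\ell$. So $\tau\gtrsim\ell^2/\Lambda_\ell^2$ in all cases. ∎

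## Appendix D. Proof of Corollaries 1 and 2

**Corollary 1.** The upper bounds follow from Theorem 1. For $\Delta\ge10^6$, apply Theorem 2 with $\ell=\lfloor\Delta/10^5\rfloor$. Take $p=\lfloor n/4\rfloor$ for the first two claims, and $p$ sufficiently large for the third.

For $\Delta<10^6$, it suffices to show $T\gtrsim\sqrt\kappa$ on a single edge. A symmetric design there has $D=d_1I$, so the eigenvalues of $Y$ lie in $[d_1/\nu,\nu d_1]$. By (5), $(8T)^2>\kappa$. ∎

**Corollary 2.** For the lower bound, take $p=\lfloor n/4\rfloor$ and $\ell=\lfloor(n\log^4n)^{1/3}\rfloor$. Compare Theorem 2(a) with Proposition 2.

For the upper bound, let $G$ have diameter $\Delta$. Apply Theorem 1(b) when $\Delta\le(n\log^4n)^{1/3}$, and Theorem 1(a) otherwise. This gives
$$T_{\rm sa}(G)\le C'_\kappa\,\Delta\,(n/\log^2n)^{1/3}.$$
It remains to show that every design on an $n$-node graph of diameter $\Delta$ has
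$$T\ge\frac{\Delta}{\log(8n(n+1)^2)}.\tag{17}$$

We may assume $T\le\Delta$. Choose nodes $s,t$ at distance $\Delta$. For $i,j\in\{0,1\}$, let the diagonal matrix $H^{ij}$ have entry $(1+i)\alpha$ at $s$, entry $(1+j)\alpha$ at $t$, and $\alpha$ elsewhere. In the notation of Proposition 1, put
$$F(z)=\frac{\det Q_{H^{00}}\,\det Q_{H^{11}}}{\det Q_{H^{01}}\,\det Q_{H^{10}}}.$$
Each determinant has degree $2n$, and the leading coefficients cancel.

Near $a=0$, we have $\det Q_H=c\,a\operatorname{tr}H+O(a^2)$, with $c>0$ depending only on $L$. Thus $F(1)=1-(n+1)^{-2}$. At $a=-1$, each determinant vanishes to order exactly $\dim\ker W$, because $H$ is positive definite on $\ker W$. These factors cancel too. By Proposition 1, all remaining zeros and poles of $F$ lie in $|z|\le\rho$. Hence
$$\log F(z)=\sum_{k\ge1}\sigma_kz^{-k},\qquad|\sigma_k|\le8n\rho^k/k.$$

Write $a^{-2}(D+H)^{-1}Q_H=I+N_1/a+N_2/a^2$. Row $i$ of $N_1$ and $N_2$ depends on $H$ only through $H_{ii}$, and is supported within distance two of $i$. The coefficient of $a^{-k}$ in the trace of the logarithm is a sum over closed walks with at most $k$ such steps. For $k<\Delta$, no such walk visits both $s$ and $t$, so its contribution cancels in $\log F$. Thus $\sigma_k=0$ for $k<\Delta$, and
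$$(n+1)^{-2}\le|\log F(1)|\le8n\rho^\Delta T/\Delta\le8n\,\mathrm e^{-\Delta/T}.$$
This proves (17). ∎
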